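# Exact Averaging of Column-Sampled LTI Systems: A Universal Sample Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time linear time-invariant (DLTI) system with $n$ states and $m$ inputs can be approximated by sparse random systems that keep one entry of each column, chosen independently with probability proportional to its magnitude. We determine how many samples are needed before convex averages of their trajectories and nonanticipative controls satisfy the original dynamics exactly, over every horizon. Let $D$ be the number of nonzero entries minus the number of nonzero columns of the sampled matrix, and let $T$ be the time at which every nonzero entry has been seen. If one weight vector must serve all tasks, the answer is $(1+o(1))\max\{2D,T\}$ in probability as $D\to\infty$, uniformly over all real matrices. If the weights may depend on the task and the time step, the answer lies between $T$ and $(1+\varepsilon)T+C_\varepsilon(n+m)$ with probability at least $1-\varepsilon$. The first result extends Wendel's threshold for random convex hulls to every product of categorical distributions, with coupon collection as the only additional first-order obstruction.

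**Keywords:** Stochastic ensemble system, exact averaging, random convex hull, universality.

## 1 Introduction

Combining the members of a family of systems is a recurring idea in control. It appears in ensemble control [2], polytopic robust design [3] and multiple-model adaptation [4]. In the last two settings, it is essential that the true system lie in the convex hull of the family. We determine when this happens for families obtained by random sparsification.

**Literature Review.** Mandal, Khajenejad and Martínez [1] introduced stochastic ensemble systems. Their main example retains one random entry in each column, or each row, of a system matrix. For one time step and a known input matrix, they show that averaged sample controls converge to a control of the original system. They also optimize the weights by least squares, and find that a sampled *vector* is recovered exactly once all its nonzero entries have appeared. They note that the argument fails for *matrices*, whose columns must share the weights. They leave the multi-step problem for future work.

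Exact recovery asks whether the mean of a $D$-dimensional random vector lies in the convex hull of $N$ independent copies. For symmetric laws in general position, Wendel's formula [5] puts the threshold at $2D$; see [6] for a recent treatment. Füredi [7] obtained the same threshold for uniform sign vectors. Wagner and Welzl [8] showed that no absolutely continuous law does better. Universality theorems for related problems [9, 10] require moment or approximate normality conditions. Column samples can be arbitrarily skewed, and need not satisfy such conditions.

For general laws, Hayakawa, Lyons and Oberhauser [11] place the median sample size between $1/(2\alpha)$ and $(3D+1)/\alpha$, where $\alpha$ is the Tukey depth of the mean. For a dense $n\times n$ matrix, $\alpha\le 1/n$, so this upper bound is at least of order $n^3$. At the sparse extreme, Krivelevich [12] proved that a random hypergraph of fixed uniformity acquires a perfect fractional matching when its last isolated vertex disappears. To our knowledge, no earlier result connects these two regimes or gives a sharp threshold for arbitrary entry probabilities.

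**Contributions.** For independent column sampling of an arbitrary real matrix, we

i) reduce exact multi-step averaging of nonanticipative controls, with a sampled or a known input matrix, to two convex hull conditions;

ii) prove that the least squares error first vanishes after $(1+o(1))\max\{2D,T\}$ samples, in probability as $D\to\infty$;

iii) prove that task-dependent weights need at most $(1+\varepsilon)T+C_\varepsilon(n+m)$ samples with probability at least $1-\varepsilon$, and never fewer than $T$.

For a dense network with equal magnitudes and a known input matrix, the two thresholds are asymptotic to $2n^2$ and $2n\log n$.

**Notations.** We write $[N]=\{1,\dots,N\}$, and $\mathcal S^N$ for the probability simplex in $\mathbb R^N$. The Euclidean norm is $|\cdot|$, and $x_\pm=\max\{\pm x,0\}$. Logarithms are natural. A net of a set is always a subset of that set.

## 2 Problem Formulation

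We study the system
$$x(k+1)=Ax(k)+Bu(k),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m.\tag{2.1}$$
The matrix to be sampled is $M=[A\ B]$, or $M=A$ if $B$ is known. Let $c$ be its number of columns.

**Definition 2.1** *(Column sampling [1]).* In each nonzero column $j$, independently, choose one position $a=(r,j)$ with probability $p_a=|M_{rj}|/\sum_{r'}|M_{r'j}|$. The sample $\widehat M$ equals $M_a/p_a$ at the chosen positions and zero elsewhere. We write $\widehat M_1,\widehat M_2,\dots$ for independent samples. •

Thus $\mathbb E\widehat M=M$. A column with at most one nonzero entry is reproduced exactly. For every other column $j$, let $\Omega_j$ be the set of its nonzero positions, which we call *entries*. Put
$$\Omega=\bigcup_j\Omega_j,\qquad D=\sum_j(|\Omega_j|-1),\qquad p(S)=\sum_{a\in S}p_a .$$
We assume $D\ge1$, and note that $|\Omega|\le2D$. Sample $i$ is described by the set $X_i\subseteq\Omega$ of its chosen entries, and $X$ denotes a generic copy.

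**Definition 2.2** *(Exact weights).* Given $N$ samples and a horizon $K$, a *run* is a sequence $\sigma=(\sigma_0,\dots,\sigma_{K-1})\in[N]^K$ with dynamics
$$\hat x(\sigma,k+1)=\widehat A_{\sigma_k}\hat x(\sigma,k)+\widehat B_{\sigma_k}\hat u(\sigma,k),\qquad \hat x(\sigma,0)=x_0 .$$
The controls are *nonanticipative* if $\hat u(\sigma,k)$ depends only on $\sigma_0,\dots,\sigma_{k-1}$. If $B$ is known, then $\widehat B_i=B$, and dependence on $\sigma_k$ is also allowed. A *task* consists of $K$, $x_0$ and nonanticipative controls.

For $w^0,\dots,w^{K-1}\in\mathcal S^N$, let $\bar x(k)$ and $\bar u(k)$ be the averages over runs with weights $\prod_kw^k_{\sigma_k}$. The weights are *exact* for the task if $(\bar x,\bar u)$ satisfies (2.1). •

In particular, if every run ends in a convex target set, exact weights produce a control that steers (2.1) into that set.

**Definition 2.3** *(Stopping times).* Define
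$$\begin{aligned}
T&=\min\{N: X_1\cup\dots\cup X_N=\Omega\},\\
\tau&=\min\{N: M\in\operatorname{conv}(\widehat M_1,\dots,\widehat M_N)\},\\
\tau'&=\min\{N: Mz\in\operatorname{conv}(\widehat M_1z,\dots,\widehat M_Nz)\text{ for all }z\in\mathbb R^c\}.\qquad\bullet
\end{aligned}$$

Testing coordinate vectors $z$ shows that $T\le\tau'\le\tau$. The time $\tau$ is the first at which the accumulated least squares error of [1] is zero.

**Problem 2.1.** Find the number of samples after which exact weights exist for every task. Do so both for one common weight vector and for weights that depend on the task.

**Remark 2.1** *(Row sampling).* By separation, $N<\tau'$ if and only if some $y,z$ satisfy $y^\top(\widehat M_i-M)z>0$ for all $i\le N$. Hence both $\tau$ and $\tau'$ are invariant under transposition, and our results also cover row sampling. •

## 3 Exact Control using Finitely Many Samples

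We first connect Problem 2.1 with the stopping times.

**Lemma 3.1** *(Characterization of exact averaging).*

(i) There is a $w\in\mathcal S^N$ such that $w^k\equiv w$ is exact for every task if and only if $N\ge\tau$.

(ii) Every task admits exact weights if and only if $N\ge\tau'$.

*Proof.* Regard the $\sigma_k$ as independent random indices with laws $w^k$. Suppose $B$ is sampled. Then $\sigma_k$ is independent of the state and control at time $k$, so
$$\bar x(k+1)=\sum_iw_i^k\widehat M_i\,z(k),\qquad z(k)=(\bar x(k),\bar u(k)).$$
If $B$ is known, the same formula holds with $z(k)=\bar x(k)$ and the additional term $B\bar u(k)$. In both cases, exactness means that $\sum_iw^k_i\widehat M_iz(k)=Mz(k)$ for all $k$.

The vector $z(k)$ depends only on $w^0,\dots,w^{k-1}$, so the weights can be chosen successively. This proves sufficiency in (i) and (ii). For necessity take $K=1$, where $z(0)$ is arbitrary. ∎

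The next two theorems are our main results. Neither places any condition on the signs, magnitudes or sparsity pattern of $M$.

**Theorem 3.1** *(Threshold for common weights).* For every $\varepsilon>0$ there is a $D_0$ such that, under column sampling, every real matrix with $D\ge D_0$ satisfies
$$\mathbb P\left(\left|\frac{\tau}{\max\{2D,T\}}-1\right|\le\varepsilon\right)\ge1-\varepsilon .$$

**Theorem 3.2** *(Threshold for task-dependent weights).* For every $\varepsilon>0$ there is a $C_\varepsilon$ such that, under column sampling, every $M\in\mathbb R^{n\times c}$ satisfies
$$\mathbb P\big(T\le\tau'\le(1+\varepsilon)T+C_\varepsilon(n+c)\big)\ge1-\varepsilon .$$

Every finite product of categorical distributions arises from some $M$. Theorem 3.1 therefore determines when a sample from any such product can be reweighted to have exactly the true marginals.

**Remark 3.1** *(Use of the weights).* As with the least squares scheme of [1], computing exact weights uses $M$. Some consequences need only their existence. If $N\ge\tau'$, then any single input sequence that sends all runs into a convex set also sends (2.1) into that set. We do not claim that such inputs always exist. •

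## 4 On the Convex Hull of the Sampled Systems

For the upper bounds, we exclude linear functionals that separate $M$ from the samples. Coverage prevents such a functional from placing its negative part on rare entries. The remaining functionals are excluded by a counting argument for $\tau'$, and by a Gaussian comparison for $\tau$.

Besides standard probability inequalities, we use four known results.

**(F1)** [13, 14] If $P\ge s$, then $P$ polynomials of degree at most two in $s$ real variables take at most $(16eP/s)^s$ sign patterns in $\{-,0,+\}^P$.

**(F2)** [15] Suppose a family of events cuts out at most $\Pi$ subsets of any $2N$ points, and $N\ge8/\mu$. The probability that $N$ i.i.d. points all miss some member of probability at least $\mu$ is at most $2\Pi\,2^{-\mu N/2}$.

**(F3)** ([16]; [17, Theorem II.1(i)]) Let $G\in\mathbb R^{N\times D}$, $Z\in\mathbb R^N$ and $G_0\in\mathbb R^D$ have independent standard normal entries. Let $\theta$ and $w$ range over compact sets, and let $\psi$ be continuous. Then
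$$\mathbb P\Big(\min_\theta\max_w\,[w^\top G\theta+\psi(\theta,w)]<t\Big)\le2\,\mathbb P\Big(\min_\theta\max_w\,\big[|\theta|Z^\top w+|w|G_0^\top\theta+\psi(\theta,w)\big]\le t\Big).$$

**(F4)** [8] For $N$ i.i.d. points in $\mathbb R^d$, the origin is interior to their convex hull with probability at most $\mathbb P(\mathrm{Bin}(N-1,\frac12)\ge d)$. This is proved in [8] for absolutely continuous laws. The statement about the interior extends to all laws by adding vanishing Gaussian noise.

### 4.1 Consequences of Coverage

Sections 4.1–4.3 work along arbitrary sequences of the following kind.

**Assumption 4.1.** The constants $\varepsilon,\pi_0,\delta\in(0,1)$ are fixed. The matrices $M$ and integers $N_0\to\infty$ satisfy $|\Omega|\le N_0^2$ and $\mathbb P(T\le N_0)\ge\pi_0$. We draw $N=\lceil(1+\varepsilon)N_0\rceil$ samples.

**Lemma 4.1** *(Few entries are rare).* Let $C_0=1+e\log(1/\pi_0)$. For large $N_0$,
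$$\sum_{a\in\Omega}e^{-N_0p_a}\le C_0,\qquad\sum_{S\subseteq\Omega}e^{-N_0p(S)}\le e^{C_0},\tag{4.1}$$
and every $S\subseteq\Omega$ satisfies
$$|S|\le C_0\sqrt{N_0}+\frac{2N_0\,p(S)}{\log N_0}.\tag{4.2}$$

*Proof.* Multinomial counts are negatively associated [18], and the columns are independent. Hence
$$\mathbb P(T\le N_0)\le\prod_a\big(1-(1-p_a)^{N_0}\big)\le\exp\Big(-\sum_a(1-p_a)^{N_0}\Big).\tag{4.3}$$
If $p_a\le N_0^{-1/2}$, then $e^{-N_0p_a}\le e(1-p_a)^{N_0}$. The other entries contribute at most $N_0^2e^{-\sqrt{N_0}}\le1$. This proves the first bound. The second sum equals $\prod_a(1+e^{-N_0p_a})\le e^{C_0}$.

Finally, the first bound shows that at most $C_0\sqrt{N_0}$ entries have $N_0p_a\le\frac12\log N_0$. This gives (4.2). ∎

Let $d_a$ be the number of samples containing $a$. Count the *collisions* in a set $S$ by
$$\operatorname{col}(S)=\sum_{i\le N}(|X_i\cap S|-1)_+ .$$

**Lemma 4.2** *(Degrees and collisions).*

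(i) There is a $b=b(\varepsilon,\pi_0,\delta)\ge1$ such that the event
$$\mathcal E=\{Np_a/b\le d_a\le bNp_a\text{ for all }a\in\Omega\}$$
satisfies $\mathbb P(\{T\le N\}\setminus\mathcal E)\le\delta$ for large $N_0$.

(ii) Fix $\eta>0$. With probability $1-o(1)$, every $S$ with $p(S)\le e^{-6/\eta}$ has $\operatorname{col}(S)\le\eta Np(S)$.

*Proof.* (i) Chernoff's bound for the tail of $d_a$ beyond $\vartheta Np_a$ is $\exp(-(1-\vartheta+\vartheta\log\vartheta)Np_a)$. For large $b$ and $\vartheta=b^{\pm1}$, this is at most $\exp(-(1+\varepsilon/2)N_0p_a)$. By (4.1), the entries with $N_0p_a>\Lambda$ contribute failure probability at most $2C_0e^{-\varepsilon\Lambda/2}$. Fix $\Lambda$ so that this is at most $\delta/2$.

At most $C_0e^\Lambda$ entries remain. On $\{T\le N\}$ they satisfy $d_a\ge1\ge Np_a/(3\Lambda)$. By Markov's inequality, each violates the upper bound with probability at most $1/b$. Enlarging $b$ proves (i).

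(ii) Fix a nonempty $S$ with $p=p(S)\le e^{-6/\eta}$, and put $\lambda=Np$. The variable $|X\cap S|$ is a sum of independent indicators with total mean $p$. So $\mathbb P(|X\cap S|\ge k)\le p^k/k!$, and
$$\mathbb E\,p^{-\operatorname{col}(S)}\le\Big(1+\sum_{k\ge2}\frac p{k!}\Big)^N\le e^\lambda .$$
If $\operatorname{col}(S)>\eta\lambda$, then integrality gives $\operatorname{col}(S)\ge(1+\eta\lambda)/2$. By Markov's inequality, this has probability at most
$$e^\lambda p^{1/2}e^{-3\lambda}=N^{-1/2}\lambda^{1/2}e^{-2\lambda}\le N^{-1/2}e^{-\lambda}.$$
Sum over $S$ using (4.1). ∎

We say that a statement holds *typically* if the probability that $\mathcal E$ occurs and the statement fails tends to zero.

### 4.2 Separating Functionals

For $h\in\mathbb R^\Omega$, write
$$h(X)=\sum_{a\in X}h_a,\qquad\bar h(X)=h(X)-\mathbb Eh(X),\qquad\|h\|_1=\sum_ap_a|h_a|,\qquad\|h\|_2^2=\sum_ap_ah_a^2 .$$
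Independence of the columns gives
$$\operatorname{Var}h(X)\le\|h\|_2^2,\qquad\log\mathbb Ee^{\bar h(X)}\le\sum_ap_a(e^{h_a}-1-h_a).\tag{4.4}$$
On $\mathcal E$ we also have
$$\sum_{i\le N}|\bar h(X_i)|\le(b+1)N\|h\|_1 .\tag{4.5}$$

Call $g\in\mathbb R^\Omega$ *centered* if $\sum_{a\in\Omega_j}p_ag_a=0$ for all $j$. The centered vectors form a $D$-dimensional space $\mathcal K$. Every linear functional of $\widehat M-M$ equals $g(X)$ for some $g\in\mathcal K$. The functionals $y^\top(\widehat M-M)z$ correspond to the cone $\mathcal K'\subseteq\mathcal K$ of vectors
$$g_{(r,j)}=z_j\Big(y_rM_{rj}/p_{(r,j)}-\sum_{r'}y_{r'}M_{r'j}\Big).$$

A centered $g$ is *normalized* if $\mathbb E|g(X)|=1$. It is a *separator* if, in addition, $g(X_i)\ge0$ for all $i\le N$. If $\tau>N$, then $\mathcal K$ contains a separator. If $\tau'>N$, then $\mathcal K'$ contains one.

**Lemma 4.3** *(Size of a normalized functional).* Every normalized $g$ satisfies
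$$\sum_ap_a\min\{g_a^2,|g_a|\}\le12.\tag{4.6}$$

*Proof.* Write $g(X)=\sum_j\xi_j$ as a sum over columns, and let $Q=(\sum_j\xi_j^2)^{1/2}$. Symmetrization and Khintchine's inequality give $\mathbb EQ\le2\sqrt2\le3$. Let $Q_j$ be $Q$ with term $j$ omitted. Then $Q\le|\xi_j|+Q_j$, and $Q_j$ is independent of $\xi_j$. By Jensen's inequality,
$$3\ge\mathbb EQ=\sum_j\mathbb E\frac{\xi_j^2}Q\ge\sum_j\mathbb E\frac{\xi_j^2}{|\xi_j|+3}\ge\frac14\sum_ap_a\min\{g_a^2,|g_a|\},$$
where $0/0=0$. ∎

For $L\ge1$, let $g^L$ keep the coordinates with $|g_a|\le L$ and set the others to zero. By (4.6), a normalized $g$ has
$$\|g^L\|_2^2\le12L,\qquad|\mathbb Eg^L(X)|\le12,\qquad p(\{a:|g_a|>L\})\le12/L.\tag{4.7}$$

In the next two lemmas, $\mathcal C$ is either $\mathcal K$ with $D\le N$, or $\mathcal K'$ with $n+c\le N$. In both cases $\mathcal C$ is the image of $\mathbb R^N$ under a polynomial map of degree at most two.

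**Lemma 4.4** *(Bounded parts are spread over the samples).* For $L\ge1$ and $\eta>0$ there is a $\rho=\rho(L,\eta,b,C_0)>0$ such that, typically,
$$\sum_{i\in I}|g^L(X_i)|\le\eta N$$
for all normalized $g\in\mathcal C$ and all $I\subseteq[N]$ with $|I|\le\rho N$.

*Proof.* Let $\mathcal H$ be the set of these vectors $g^L$, and put $R=\sqrt{12L}$.

*Step 1: nets.* We claim that for each $k\ge1$, the set $\mathcal H$ has a $2^{-k}$-net in $\|\cdot\|_2$ of size at most $e^{C_1kN}$, where $C_1=C_1(L,C_0)$. By (4.1) and (4.7), the discarded set $S=\{a:|g_a|>L\}$ has at most $e^{12N+C_0}$ possible values. Fix $S$, and consider $Q$ corresponding points of $\mathcal H$ at mutual distance at least $t=2^{-k}$.

We adapt Dudley's random separation argument [19]. Project onto a standard Gaussian vector for the inner product of $\|\cdot\|_2$, and cut at a uniform point of $[-4R,4R]$. With probability at least $1/4$, two given points project into this interval at distance at least $t$. They are therefore separated with probability at least $t/(32R)$.

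Consequently, some family of $P=N+\lceil64(R/t)\log Q\rceil$ affine hyperplanes separates all pairs. Since $S$ is fixed, their equations have degree at most two in the parameters of $g$. By (F1), $x=(\log Q)/N$ satisfies $e^x\le16e(2+64Rx/t)$. Thus $x=O_L(k)$, which proves the claim.

*Step 2: chaining.* Consider a fixed $f$ with $\|f\|_2\le t$. Split it as $f'+f''$, where $f'$ keeps the coordinates of magnitude at most $t$. Then $\|f''\|_1\le t$, so (4.5) controls $f''$ on $\mathcal E$. By (4.4), $\mathbb Ee^{|\bar f'(X)|/t}\le2e\le e^2$. Hence
$$\mathbb P\Big(\sum_i|\bar f'(X_i)|>t(2N+x)\Big)\le e^{-x}.$$

Let $h_k$ be a nearest point to $h\in\mathcal H$ in the $k$th net. There are at most $e^{3C_1kN}$ differences $h_{k+1}-h_k$, each of norm at most $2^{1-k}$. Apply the last bound to them with $x=(3C_1+1)kN$, and sum over $k$. Typically, for all $h\in\mathcal H$ and $k\ge1$,
$$\sum_i|\bar h(X_i)-\bar h_k(X_i)|\le C_2k2^{-k}N,$$
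where $C_2$ depends only on $C_1$ and $b$. Fix $k$ so that the right side is at most $\eta N/3$.

*Step 3: net points.* For $\beta>0$, (4.4) gives a $J=J(\beta,L)$ with $\mathbb Ee^{\beta|\bar h(X)|}\le e^J$ for all $h\in\mathcal H$. For a fixed net point and a fixed $I$ with $|I|\le N/J$,
$$\mathbb P\Big(\sum_{i\in I}|\bar h_k(X_i)|>\eta N/3\Big)\le e^{N-\beta\eta N/3}.$$
Choose $\beta$ so large that a union bound over the $2^Ne^{C_1kN}$ choices tends to zero. The means contribute at most $12|I|$, so $\rho=\min\{1/J,\eta/36\}$ works. ∎

The following lemma is the step that converts coverage into geometry. Its treatment of collisions follows the analysis of expander matrices in [20].

**Lemma 4.5** *(Separators have light negative tails).* For every $\eta>0$ there is an $L_*=L_*(\eta,b,C_0)\ge1$ such that, typically, every separator $g\in\mathcal C$ satisfies
$$\sum_{a:\,g_a<-L_*}p_a|g_a|\le\eta.\tag{4.8}$$

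*Proof.* Put $\eta'=\eta/(b(b+25))$ and $k_*=\lceil12/\eta'\rceil$. Starting from $L_0=1$, choose $L_{k+1}>L_k$ so large that
$$12/L_{k+1}\le e^{-6/\eta'},\qquad12b/L_{k+1}\le\rho(L_k,\eta',b,C_0).$$
Set $L_*=L_{k_*}$. Assume $\mathcal E$, the conclusion of Lemma 4.2(ii) for $\eta'$, and that of Lemma 4.4 for each $(L_k,\eta')$ with $k<k_*$.

Let $g$ be a separator. By (4.6), there is a $k<k_*$ such that the band $S'=\{a:L_k<|g_a|\le L_{k+1}\}$ has $\sum_{a\in S'}p_a|g_a|\le\eta'$. Put $S=\{a:|g_a|>L_{k+1}\}$.

In each sample that meets $S$, select a *leader* $a_i\in X_i\cap S$ maximizing $|g_a|$. Let $\Gamma_i$ be the sum of $|g_a|$ over the other entries of $X_i\cap S$, with $\Gamma_i=0$ if there are none. Then
$$\sum_i\Gamma_i=\int_0^\infty\operatorname{col}(\{a\in S:|g_a|>t\})\,dt\le\eta'N\sum_{a\in S}p_a|g_a|\le12\eta'N .$$

Let $I$ be the set of samples whose leader has $g_{a_i}<0$. We have $|I|\le bNp(S)\le12bN/L_{k+1}$, so Lemma 4.4 applies to $I$. For $i\in I$, the inequality $g(X_i)\ge0$ implies
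$$|g_{a_i}|\le\Gamma_i+\sum_{a\in X_i\cap S'}|g_a|+|g^{L_k}(X_i)|.$$
Every occurrence of a negative entry of $S$ is either such a leader or is counted in some $\Gamma_i$. Therefore
$$\frac Nb\sum_{g_a<-L_{k+1}}p_a|g_a|\le\sum_{g_a<-L_{k+1}}d_a|g_a|\le\sum_{i\in I}|g_{a_i}|+\sum_i\Gamma_i\le(24+b+1)\eta'N .$$
Since $L_{k+1}\le L_*$, this proves (4.8). ∎

**Lemma 4.6** *(No separator of rank one).* There is a $C_*=C_*(\varepsilon,\pi_0,\delta)\ge1$ such that, if $N_0\ge C_*(n+c)$, then
$$\limsup\mathbb P(T\le N<\tau')\le\delta .$$

*Proof.* Apply Lemma 4.5 with $\eta=1/4$. Typically, every separator $g\in\mathcal K'$ satisfies
$$\tfrac12=\mathbb E\,g(X)_-\le\tfrac14+\mathbb E\big[|g^{L_*}(X)|\,\mathbf 1_{g(X)<0}\big].$$
By (4.7) and the Cauchy–Schwarz inequality,
$$\mathbb P(g(X)<0)\ge\mu:=\frac1{16(12L_*+144)} .$$
Yet no sample lies in the event $\{g(X)<0\}$. Put $s=n+c$. By (F1) and (F2), such a $g$ exists with probability at most $2(32eN/s)^s2^{-\mu N/2}$. This tends to zero if $C_*$ is large enough in terms of $\mu$. Lemma 4.2(i) completes the proof. ∎

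### 4.3 Comparison with a Gaussian Model

The variable $g(X)$ need not be close to Gaussian. We therefore replace only the small coordinates of $g$ by a Gaussian term, and keep the large ones as an offset. The next lemma shows that centered offsets with light negative tails cannot raise the threshold. The use of (F3) for feasibility problems of this type follows [21].

From now until the end of this subsection, assume $N_0\ge2D$ and put
$$\kappa=(1+\varepsilon)^{-1/2},\qquad\eta=(1-\kappa)/32 .$$
Then $\sqrt{D/N}\le\kappa/\sqrt2$ and $|\Omega|\le N$.

**Lemma 4.7** *(Gaussian model with offsets).* For every $R>0$ there is a $\zeta=\zeta(\varepsilon,R)>0$ such that the following holds once $N$ is large in terms of $\varepsilon$ and $R$. Let $U_1,\dots,U_N$ be independent copies of a variable $U$ with $\mathbb EU=0$ and $\mathbb E(U+R)_-\le2\eta$. Independently, let $G_1,\dots,G_N$ be i.i.d. standard Gaussian vectors in $\mathbb R^D$. With probability at least $1-e^{-\zeta N}$, every $\theta$ with
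$$0.9-\mathbb E|U|\le|\theta|\le4$$
satisfies $U_i+\theta^\top G_i\le-\zeta$ for at least $\zeta N$ indices $i$.

*Proof.* It suffices to treat the larger offsets $U'=\max\{U,-R\}$. They satisfy $\mathbb EU'\le2\eta$ and $\mathbb EU'_-\ge\frac12\mathbb E|U|-2\eta$.

Fix an allowed radius $r=|\theta|$. Let $V=(U'+rZ)_-$, with $Z$ an independent standard normal variable. Applying Jensen's inequality to $U'$ and to $Z$ separately gives
$$(\mathbb EV^2)^{1/2}\ge\max\Big\{\frac r{\sqrt2},\frac{0.9-r}2\Big\}-2\eta .$$
The maximum is at least $1/4$ and at least $r/\sqrt2$. Averaging these two bounds with weights $1-\kappa$ and $\kappa$ gives $(\mathbb EV^2)^{1/2}\ge\kappa r/\sqrt2+6\eta$. Since $V\le R+4|Z|$, there is an $H=H(\varepsilon,R)$ such that truncating $V$ at $H$ lowers this norm by at most $\eta$.

Set $w_i=\min\{(U_i'+rZ_i)_-,H\}$. By Hoeffding's inequality and Gaussian concentration, outside an event of exponentially small probability,
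$$|w|\ge(\kappa r/\sqrt2+4\eta)\sqrt N,\qquad|G_0|\le(\kappa/\sqrt2+\eta/2)\sqrt N .$$
In that case
$$-\sum_iw_i(U_i'+rZ_i)-r|w||G_0|\ge|w|\big(|w|-r|G_0|\big)\ge8\eta^2N .$$
Apply (F3), conditionally on the offsets, to the sphere $|\theta|=r$ and the box $[0,H]^N$, with $\psi=-\sum_iw_iU_i'$. By Gaussian symmetry, we obtain
$$H\min_{|\theta|=r}\sum_i(U_i'+\theta^\top G_i)_-\ge7\eta^2N$$
outside an event of exponentially small probability.

The matrix with rows $G_i$ has norm at most $3\sqrt N$, except with probability $e^{-N/2}$. The last sum is then $3N$-Lipschitz in $\theta$. A fixed finite grid of radii thus gives, for all allowed $\theta$,
$$\sum_i(U_i'+\theta^\top G_i)_-\ge\frac{6\eta^2}HN,\qquad\sum_i(U_i'+\theta^\top G_i)_-^2\le(R+12)^2N .$$
By the Cauchy–Schwarz inequality, at least $(3\eta^2/H)^2N/(R+12)^2$ terms of the first sum are at least $3\eta^2/H$. All exponential rates depend only on $\varepsilon$ and $R$, so a small $\zeta$ works. ∎

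We now transfer this to the samples. Applying Lindeberg's method to a smoothed minimum is a standard device [9, 22]. Here it is combined with a decoupling of the large and small coordinates.

**Lemma 4.8** *(No separator above $2D$).* If $N_0\ge2D$, then
$$\limsup\mathbb P(T\le N<\tau)\le2\delta .$$

*Proof.* Take $L_*$ from Lemma 4.5 for the present $\eta$. Let $\mathcal G$ be the deterministic set of normalized vectors satisfying (4.8). Typically, all separators belong to $\mathcal G$.

*Step 1: decomposition.* For $0<t_1<t_2\le1$, split $g\in\mathcal G$ as $f+g^{\rm mid}+v$. Here $f$ keeps the coordinates of magnitude above $t_2$, and $v$ keeps those of magnitude at most $t_1$. By (4.6),
$$\|v\|_2^2\le12,\qquad\|f\|_1\le12/t_2,\qquad p(\operatorname{supp}f)\le12/t_2^2.\tag{4.9}$$
Moreover,
$$\bar f(X)\ge\overline{f^{L_*}}(X)-12-\sum_{a\in X,\ g_a<-L_*}|g_a| .$$
The first term has variance at most $12L_*$. Using (4.8) and $(x-t)_+\le x^2/(4t)$, we get
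$$\mathbb E(\bar f(X)+R)_-\le2\eta,\qquad R:=12+3L_*/\eta.\tag{4.10}$$
This $R$ does not depend on $t_1$ or $t_2$. Let $\zeta$ be given by Lemma 4.7. Fix a smooth $\ell:\mathbb R\to[0,1]$ with $\ell=1$ on $(-\infty,-\zeta]$, $\ell=0$ on $[0,\infty)$, and $|\ell'|\le2/\zeta$.

Choose constants in the following order. First take $\xi\le1/40$ with $2\xi(b+1+6/\delta)/\zeta\le\zeta/4$. Then take $\beta$ with $(1+\log(1+8/\xi))/\beta\le\zeta/8$. Last, take a small $\omega\in(0,1)$, specified in Step 4.

By (4.6), for each $g\in\mathcal G$ there is an integer $0\le k<\lceil12/\xi^2\rceil$ such that $(t_1,t_2)=(\omega^{k+1},\omega^k)$ gives $\|g^{\rm mid}\|_2\le\xi$. There are boundedly many $k$. We may therefore fix one, and consider only the corresponding class $\mathcal G_k$, assumed nonempty.

*Step 2: discretization.* The functions $\bar h(X)$ form a $D$-dimensional space. In an orthonormal basis $Y(X)$ of that space, write $\bar h(X)=\theta(h)^\top Y(X)$, where $|\theta(h)|\le\|h\|_2$. By symmetrization and contraction,
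$$W:=\sup_{\|h\|_2\le1}\frac1N\sum_i|\bar h(X_i)|\qquad\text{has}\qquad\mathbb EW\le1+2\sqrt{D/N}\le3 .$$
Thus $\mathbb P(W>3/\delta)\le\delta$.

Let $\mathcal F$ be a $\xi$-net in $\|\cdot\|_1$ of the parts $f$. By (4.2) and (4.9), their supports have size $o(N)$. Counting supports and using the volume bound on each, we can take $|\mathcal F|=e^{o(N)}$. Let $\mathcal V$ be a $\xi$-net in $\|\cdot\|_2$ of the parts $v$, with $|\mathcal V|\le(1+8/\xi)^N$. Define
$$\mathcal P=\{(f,v)\in\mathcal F\times\mathcal V:\ \mathbb E|\bar f(X)|+|\theta(v)|\ge0.9\},$$
$$F=\min_{(f,v)\in\mathcal P}\frac1N\sum_i\ell\big(\bar f(X_i)+\bar v(X_i)\big).$$

If $(f,v)$ approximates $g\in\mathcal G_k$, then $\mathbb E|g(X)-\bar f(X)-\bar v(X)|\le4\xi$, so $(f,v)\in\mathcal P$. On $\mathcal E\cap\{W\le3/\delta\}$, the sample average of this error is at most $\xi(b+1+6/\delta)$. On that event, a separator in $\mathcal G_k$ therefore forces $F\le\zeta/4$.

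Changing one sample changes $F$ by at most $1/N$. By the bounded differences inequality, it suffices to prove
$$\mathbb EF\ge3\zeta/4-o(1).\tag{4.11}$$

*Step 3: the Gaussian value.* Let $F^G$ be $F$ with $\bar v(X_i)$ replaced by $\theta(v)^\top G_i$. By (4.10), Lemma 4.7 applies to $U=\bar f(X)$ for each $f\in\mathcal F$. A union bound over $\mathcal F$ gives $\mathbb EF^G\ge\zeta-o(1)$.

*Step 4: replacement.* In both $F$ and $F^G$, replace the minimum by
$$-\frac1{\beta N}\log\sum_{\mathcal P}\exp\Big(-\beta\sum_i\ell(\cdot)\Big).$$
For large $N$, this lowers each by an amount between $0$ and $\zeta/8$. Now pass from one model to the other one sample at a time. Given the other samples, the dependence on the current one is, up to an additive constant, $-\Phi/(\beta N)$, where
$$\Phi(x)=\log\big\langle e^{-\beta\ell(x)}\big\rangle,\qquad x\in\mathbb R^{\mathcal P}.$$
Here $\langle\cdot\rangle$ is an average over $\mathcal P$ that does not depend on the current sample. Since $e^{-\beta\ell}\ge e^{-\beta}$, differentiation and Hölder's inequality give
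$$|\Phi''(x)[y,y']|\le C\langle|y|\rangle\max|y'|,\qquad|\Phi'''(x)[y,y,y]|\le C\langle|y|^3\rangle .$$
Absolute values here are coordinatewise, and $C$ depends only on $\beta$ and $\ell$.

First replace $v(X)$ by $v(X')$, where $X'$ is an independent copy, one column at a time. Let $a$ and $a'$ be the entries chosen by $X$ and $X'$ in that column. Let $x$ collect all other terms, so that it is independent of $(a,a')$. The mixed difference
$$\Phi(x+f_a+v_a)-\Phi(x+f_a)-\Phi(x+v_a)+\Phi(x)$$
is at most $Ct_1\langle|f_a|\rangle$ in magnitude. The same holds with $v_{a'}$ in place of $v_a$, and the last three terms have the same expectations in both cases. Summing over columns and using (4.9), the total change in $\mathbb E\Phi$ is at most $24Ct_1/t_2=24C\omega$.

Next replace the centered column contributions to $\bar v(X')$, one at a time, by Gaussian vectors in $\mathbb R^{\mathcal P}$ with the same covariances. In each coordinate, the contributions are bounded by $2t_1$ and their variances sum to at most $12$. Their third absolute moments, and those of the Gaussians, thus sum to $O(t_1)$. By Taylor's formula, $\mathbb E\Phi$ changes by $O(Ct_1)=O(C\omega)$. The resulting sum has the law of $(\theta(v)^\top G_1)_{\mathcal P}$.

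Over all $N$ samples, the expected smoothed minimum changes by $O(C\omega/\beta)$. Choose $\omega$ so that this is at most $\zeta/8$. Together with Step 3, this proves (4.11). ∎

### 4.4 The Upper Bounds

*Proof of Theorem 3.2 and of the upper bound in Theorem 3.1.* Lemmas 4.6 and 4.8 hold along every admissible sequence. Hence there is a $C=C(\varepsilon,\pi_0,\delta)\ge1/\varepsilon$ such that, whenever $\mathbb P(T\le N_0)\ge\pi_0$,
$$\begin{aligned}
\mathbb P(T\le N_0,\ \tau>\lceil(1+\varepsilon)N_0\rceil)&\le3\delta&&\text{if }N_0\ge\max\{2D,C\},\\
\mathbb P(T\le N_0,\ \tau'>\lceil(1+\varepsilon)N_0\rceil)&\le3\delta&&\text{if }N_0\ge C(n+c).
\end{aligned}\tag{4.12}$$
Since $T$ need not be concentrated, we apply these bounds on a grid. Choose $k_1=k_1(\varepsilon)$ with $(1-\varepsilon)^{\lfloor(1+\varepsilon)^{k_1}\rfloor}\le\varepsilon$. Set $\pi_0=\varepsilon$ and $\delta=\varepsilon/(3k_1+3)$.

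For $\tau$, let $t_0=2D$, and assume $2D\ge C$. For $\tau'$, let $t_0=\lceil C(n+c)\rceil$. Let $N_0$ be the least integer $\ge t_0$ with $\mathbb P(T\le N_0)\ge\varepsilon$, and put $N_{k+1}=\lceil(1+\varepsilon)N_k\rceil\le(1+2\varepsilon)N_k$.

Minimality gives $\mathbb P(\max\{t_0,T\}<N_0)\le\varepsilon$. Splitting the samples into independent batches of size $N_0$ gives $\mathbb P(T>N_{k_1})\le\varepsilon$. Apply (4.12) to $N_0,\dots,N_{k_1}$, and let $k$ be the least index with $T\le N_k$. With probability at least $1-3\varepsilon$, the stopping time in question is at most
$$N_{k+1}\le(1+2\varepsilon)^2\max\{t_0,T\}.$$
Rescaling $\varepsilon$, and recalling that $\tau'\ge T$, completes the proof. ∎

### 4.5 The Lower Bound

Since $\tau\ge T$, the next lemma completes Theorem 3.1. It does not follow from (F4) alone, because $M$ can lie on the boundary of the hull of discrete samples.

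**Lemma 4.9** *(No exact weights below $2D$).* For fixed $\varepsilon\in(0,1)$, we have $\mathbb P(\tau\le(2-\varepsilon)D)\to0$ as $D\to\infty$, uniformly in $M$.

*Proof.* In this proof, put $N=\lfloor(2-\varepsilon)D\rfloor$. Suppose that $\mathbb P(\tau\le N)\ge\pi_0>0$ along a sequence. Then Lemma 4.1 applies with $N_0=N$. Since $p(\Omega_j)=1$, (4.2) gives $\max_j|\Omega_j|=o(D)$. We can thus divide the columns into two groups of dimensions $D_2=(\varepsilon/4+o(1))D$ and $D_1=D-D_2$. Put $r=\lceil\varepsilon D/20\rceil$.

Let $Y_i\in\mathbb R^{D_1}$ represent the part of $\widehat M_i-M$ in the first group, and let
$$\mathcal W=\Big\{w\in\mathcal S^N:\sum_iw_iY_i=0\Big\}.$$
Let $I$ be the union of the supports of the members of $\mathcal W$, and let $V$ be the span of $\{Y_i:i\in I\}$. If $\mathcal W$ is nonempty, some member is positive on all of $I$. So these vectors generate $V$ as a cone.

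*Step 1: $V$ has codimension greater than $r$.* Put $d=D_1-r$. The possible values of $Y_1$ span only finitely many subspaces. Fix a linear map to $\mathbb R^d$ that is surjective on each of those subspaces having dimension at least $d$.

If $\dim V\ge d$, the origin is interior to the hull of the images of the $Y_i$. Since $d=(1-0.3\varepsilon+o(1))D$ and $N/2\le(1-0.5\varepsilon)D$, (F4) shows that this has probability $o(1)$.

*Step 2: $\mathcal W$ has dimension less than $r$.* We adapt Odlyzko's subspace bound [23]. Fix a subspace $V_0$ of codimension at least $r$, and view its annihilator as a space of centered vectors. Among these, take the ones that vanish on all columns after $j$. Let $c_j$ be the dimension of the space of their restrictions to $\Omega_j$. Then $\sum_jc_j\ge r$.

Given the earlier columns, the event $Y_1\in V_0$ confines the entry of column $j$ to a set $\Omega_j'$ on which all these restrictions are constant. If $\Omega'_j$ is nonempty, the centered functions constant on it form a space of dimension $|\Omega_j\setminus\Omega_j'|$. So at least $c_j$ entries are excluded.

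Let $S$ consist of the $c_j$ least likely entries of each column $j$. Multiplying the conditional probabilities and using (4.2),
$$\mathbb P(Y_1\in V_0)\le e^{-p(S)}\le\omega_N:=\exp\Big(-\frac{(r-C_0\sqrt N)\log N}{2N}\Big)\to0 .$$

Suppose $\dim V<d$ and $|I|-\dim V\ge r$. Then there is a set $J\subseteq I$ of size $r$ such that each $Y_i$, $i\in J$, lies in the span of its predecessors in $I$. Each such span has codimension greater than $r$. For fixed $(I,J)$, this has probability at most $\omega_N^r$. There are at most $3^N$ pairs, and $3^N\omega_N^r\to0$. Hence, with probability $1-o(1)$,
$$\dim\mathcal W\le|I|-\dim V<r .$$

*Step 3: the second group removes all weights.* For each column of the second group, list its entries as $a_1,\dots,a_q$. For $l=1,\dots,q-1$, reveal which samples contain $a_l$, and intersect the current polytope of weights with the hyperplane
$$\sum_{i:\,a_l\in X_i}w_i=p_{a_l}.\tag{4.13}$$
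This gives $D_2$ steps in total.

Before a step, fix any $w$ in the current polytope, if it is nonempty. The samples not yet assigned an entry in this column have total weight $p_{a_l}+\dots+p_{a_q}>p_{a_l}$. They choose $a_l$ independently, with a common probability in $(0,1)$.

Suppose $s$ of them have positive weight. The subsets of these that satisfy (4.13) form an antichain of nonempty proper subsets. By the LYM inequality, the probability of (4.13) is at most $\max_{0<k<s}b_k$, where $b_k$ is the binomial probability of $k$ successes. For $0<k<s$,
$$\frac{b_{k-1}b_{k+1}}{b_k^2}=\frac k{k+1}\cdot\frac{s-k}{s-k+1}\ge\frac14 .$$
Thus $b_{k-1}+b_{k+1}\ge b_k$, and so $b_k\le1/2$.

Each step therefore lowers the dimension of a nonempty polytope with conditional probability at least $1/2$, where $\dim\varnothing=-1$. Starting from dimension less than $r$, the polytope survives with probability at most $\mathbb P(\mathrm{Bin}(D_2,\frac12)<r)$. This tends to zero because $D_2=(5+o(1))r$, contradicting $\mathbb P(\tau\le N)\ge\pi_0$. ∎

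## 5 Examples and Analysis

We evaluate the thresholds for two families with $M=A\in\mathbb R^{n\times n}$ and $n\to\infty$. Asymptotic equivalences hold in probability.

### 5.1 Networks with Equal Magnitudes

Suppose each column has $q\ge2$ nonzero entries of equal magnitude and arbitrary signs. The union bound and (4.3) give $T\sim\log(nq)/\log\frac q{q-1}$, which is $o(D)$. Theorem 3.1 yields
$$\tau\sim2n(q-1).$$
In contrast, uniform weights leave a relative mean squared Frobenius error of $(q-1)/N$ for every $N$.

For $q=n$, the two theorems give
$$\tau\sim2n^2,\qquad\tau'\sim2n\log n .$$
Adapting the weights to the task thus saves a factor $n/\log n$.

For $q=2$, fixing a generic $y$ and varying $z$ produces every centered vector. Hence $\tau'=\tau\sim2n$, although $T$ has order $\log n$. The term linear in the dimension cannot be removed from Theorem 3.2.

### 5.2 A Network with One Weak Link

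In the dense network above, weaken one entry until its sampling probability is $n^{-2}$. Then $T/n^2$ converges in law to a standard exponential variable $\Xi$. Our theorems give the limits in law
$$\tau/n^2\Rightarrow\max\{2,\Xi\},\qquad\tau'/n^2\Rightarrow\Xi .$$
Both obstructions are active with positive probability, so no deterministic quantity can replace $\max\{2D,T\}$ in Theorem 3.1.

## 6 Conclusion

A column-sampled ensemble reproduces a DLTI system exactly, over all horizons and for all nonanticipative controls, after finitely many samples. For common weights and large $D$, that number is asymptotically the larger of $2D$ and the cover time. For task-dependent weights, it is asymptotically the cover time whenever that time dominates the dimension. The fluctuations of $\tau$ around its first-order value remain open, as does the best constant in the linear term for $\tau'$.
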